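# A Short Proof of the Relay–SIMO Beamforming Duality under Per-Antenna Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider single-stream amplify-and-forward relaying through one multi-antenna relay, with fixed source and destination beamformers, known channels, and nonzero second-hop coefficients. The relay minimizes its largest antenna power subject to an SNR target. Dong, Liang, and Xiao showed that the Lagrange dual of this problem is equivalent to a SIMO beamforming problem with uncertain noise, and that there is no duality gap. We derive both statements from the maximum of a single ratio, which we compute by applying the Cauchy–Schwarz inequality once on each hop. The proof needs no conic duality, rank-one matrix lemma, optimal-receiver formula, or matrix monotonicity argument. It also covers infeasible targets and, for feasible targets, gives the unique optimal dual variables in closed form.**

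***Index Terms*—amplify-and-forward, relay beamforming, per-antenna power, Lagrange duality, Cauchy–Schwarz inequality.**

## I. Introduction

We study a multi-antenna amplify-and-forward (AF) relay that must deliver a prescribed signal-to-noise ratio (SNR) to one destination. Each antenna has its own amplifier, so the cost of a relay processing matrix is the largest power that it draws from any one antenna.

The main theorem of Dong, Liang, and Xiao [1, Theorem 1] identifies the Lagrange dual of this non-convex problem with a single-input multiple-output (SIMO) beamforming problem under a worst-case noise covariance. Their proof has four steps:

1. Express dual feasibility as a matrix inequality.
2. Make that inequality scalar by a lemma of Yu and Lan [3, Lemma 1].
3. Insert the optimal receive filter into the SIMO problem.
4. Match the two problems through the monotonicity of an expression involving a matrix inverse.

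To show that the common value is the minimum relay power [1, Proposition 2], they also use a second-order cone reformulation, a result from [4], and a comparison of two Lagrangians.

Our objective is to replace both arguments with one elementary inequality.

### A. Contributions

We work under the assumptions of [1]: one stream, fixed end beamformers, known channels, and nonzero second-hop coefficients. We write all three problems in terms of a weighted relay power $p_{\mathbf\Lambda}$ and an SNR margin $f$. For an SNR multiplier $\nu$, the Lagrange dual requires $\nu f/p_{\mathbf\Lambda}\le1$ for *every* nonzero beamformer. The SIMO problem requires $\nu f/p_{\mathbf\Lambda}\ge1$ for *some* nonzero beamformer. Both are therefore decided by the maximum of $f/p_{\mathbf\Lambda}$.

For feasible targets, Lemma 1 gives this maximum and a maximizer. When the antenna weights are proportional to the second-hop magnitudes, the maximizer loads all antennas equally, which proves that the duality gap is zero. The optimal multipliers, which are found by semi-definite programming in [1], come out explicitly. The only results used without proof are the Cauchy–Schwarz and triangle inequalities.

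### B. Related Work

The duality theorem is due to [1] and its conference version [2], which build on the downlink framework of [3]. We know of no other proof of it.

The closest later work is by Tang, Chen, and Li [5], who treat the primal problem, with channel uncertainty, through a rank-one reduction. For a known second-hop vector, [5, Theorem 2] specializes to the relay matrix and minimum power obtained below, so these two formulas are not new. A primal solution does not by itself establish a zero gap or the SIMO equivalence. Our argument proves both, and needs no separate rank-one reduction.

The ingredients also have precedents. Khoshnevis, Yu, and Adve [6] proved that matched reception is optimal under a sum-power constraint, and their proof contains a sum-power form of our first-hop bound. Vu [7] showed that full-power, phase-matched transmission is optimal on a known multiple-input single-output channel with per-antenna constraints. Ratios of quadratic forms are a standard tool in uplink–downlink duality; see, e.g., [8]. Our contribution is the short derivation of the duality from these ideas, together with the explicit multipliers.

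### C. Organization and Notations

Section II states the problem and its dual. Section III proves the duality, and Section IV concludes. Two short calculations are given in the appendices.

*Notations:* The superscripts $T$, $H$, and $*$ denote transpose, conjugate transpose, and conjugate. The Kronecker product is $\otimes$. We write $\|\mathbf x\|$ for the Euclidean norm and $\|\mathbf x\|_1=\sum_i|x_i|$. A positive definite matrix $\mathbf R$ defines the norm $\|\mathbf x\|_{\mathbf R}=(\mathbf x^H\mathbf R\mathbf x)^{1/2}$. An infeasible minimization and an unbounded maximization both have value $+\infty$.

## II. Problem Formulation

### A. System Model

The relay has $N$ antennas. With the source and destination beamformers fixed, the two hops are described by vectors $\mathbf h_1,\mathbf h_2\in\mathbb C^N$. As in [1, Section II-B], we assume throughout that every entry $h_{2i}$ of $\mathbf h_2$ is nonzero. The source power $P_o$, the relay and destination noise variances $\sigma_r^2$ and $\sigma_d^2$, and the SNR target $\gamma_o$ are all positive.

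The vector received at the relay has covariance
$$\mathbf R\triangleq P_o\mathbf h_1\mathbf h_1^H+\sigma_r^2\mathbf I\succ0 .$$
The relay multiplies this vector by $\mathbf W\in\mathbb C^{N\times N}$, and the destination obtains
$$\mathrm{SNR}=\frac{P_o|\mathbf h_2^T\mathbf W\mathbf h_1|^2}{\sigma_r^2\|\mathbf h_2^T\mathbf W\|^2+\sigma_d^2}. \tag{1}$$
We denote the first-hop SNR by $\rho\triangleq P_o\|\mathbf h_1\|^2/\sigma_r^2$.

### B. Per-Antenna Power Minimization and Its Dual

Write $\mathbf W^H=[\mathbf w_1,\dots,\mathbf w_N]$, and stack the blocks $\mathbf w_i$ into $\mathbf w\in\mathbb C^{N^2}$. Antenna $i$ uses power $[\mathbf W\mathbf R\mathbf W^H]_{ii}=\|\mathbf w_i\|_{\mathbf R}^2$. Define
$$\mathbf u\triangleq\sum_{i=1}^N h_{2i}^*\mathbf w_i,\qquad f(\mathbf w)\triangleq\frac{P_o}{\gamma_o}|\mathbf h_1^H\mathbf u|^2-\sigma_r^2\|\mathbf u\|^2. \tag{2}$$
Since $\mathbf h_2^T\mathbf W=\mathbf u^H$, the requirement $\mathrm{SNR}\ge\gamma_o$ reads $f(\mathbf w)\ge\sigma_d^2$. The relay problem [1, (9)] is thus
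$$\min_{P_r\ge0,\ \mathbf w}\ P_r\quad\text{subject to}\quad f(\mathbf w)\ge\sigma_d^2,\quad \|\mathbf w_i\|_{\mathbf R}^2\le P_r\ \text{ for all } i. \tag{3}$$

Assign the multiplier $\nu\ge0$ to the SNR constraint and $\mathbf\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)\succcurlyeq0$ to the power constraints. The matrix $\mathbf\Lambda$ is always diagonal in what follows. With the weighted power
$$p_{\mathbf\Lambda}(\mathbf w)\triangleq\sum_{i=1}^N\lambda_i\|\mathbf w_i\|_{\mathbf R}^2,$$
the Lagrangian [1, (13)] is
$$L=\nu\sigma_d^2+P_r(1-\mathrm{tr}\,\mathbf\Lambda)+p_{\mathbf\Lambda}(\mathbf w)-\nu f(\mathbf w),$$
and the dual problem [1, (14)] is
$$\max_{\mathbf\Lambda\succcurlyeq0,\ \nu\ge0}g(\mathbf\Lambda,\nu),\qquad g(\mathbf\Lambda,\nu)\triangleq\inf_{P_r\ge0,\ \mathbf w}L. \tag{4}$$
The terms $P_r(1-\mathrm{tr}\,\mathbf\Lambda)$ and $p_{\mathbf\Lambda}(\mathbf w)-\nu f(\mathbf w)$ vanish at the origin. If either takes a negative value, scaling drives it to $-\infty$. Hence
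$$g(\mathbf\Lambda,\nu)=\begin{cases}\nu\sigma_d^2,&\text{if }\mathrm{tr}\,\mathbf\Lambda\le1\text{ and }\nu f(\mathbf w)\le p_{\mathbf\Lambda}(\mathbf w)\text{ for all }\mathbf w,\\ -\infty,&\text{otherwise.}\end{cases} \tag{5}$$

## III. Optimal Relay Beamforming and Duality

We begin with the bound on which the proof rests. For $\mathbf\Lambda\succ0$, let
$$\kappa\triangleq\frac{\rho-\gamma_o}{\gamma_o(\rho+1)},\qquad t_{\mathbf\Lambda}\triangleq\sum_{i=1}^N\frac{|h_{2i}|^2}{\lambda_i},$$
and let $\mathbf v_{\mathbf\Lambda}\in\mathbb C^{N^2}$ be the vector whose $i$th block is $(h_{2i}/\lambda_i)\mathbf h_1$.

*Lemma 1:* If $\rho>\gamma_o$ and $\mathbf\Lambda\succ0$, then
$$\max_{\mathbf w\ne\mathbf 0}\frac{f(\mathbf w)}{p_{\mathbf\Lambda}(\mathbf w)}=\kappa t_{\mathbf\Lambda}>0, \tag{6}$$
and every nonzero multiple of $\mathbf v_{\mathbf\Lambda}$ attains the maximum.

*Proof:* See Appendix A. ∎

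When $\rho>\gamma_o$, we write $\nu_{\mathbf\Lambda}\triangleq1/(\kappa t_{\mathbf\Lambda})$ for the reciprocal of this maximum.

### A. Feasibility and Strong Lagrange Duality

*Proposition 1:* Problem (3) is feasible if and only if $\rho>\gamma_o$. In that case, (3) and (4) both attain the optimal value $P_r^o=\nu^o\sigma_d^2$, and an optimal dual pair is
$$\mathbf\Lambda^o=\frac{\mathrm{diag}(|h_{21}|,\dots,|h_{2N}|)}{\|\mathbf h_2\|_1},\qquad \nu^o=\frac{\gamma_o(\rho+1)}{(\rho-\gamma_o)\|\mathbf h_2\|_1^2}. \tag{7}$$

*Proof:* If $\rho\le\gamma_o$, the Cauchy–Schwarz inequality gives
$$f(\mathbf w)\le(\rho/\gamma_o-1)\,\sigma_r^2\|\mathbf u\|^2\le0\quad\text{for all }\mathbf w, \tag{8}$$
so (3) is infeasible.

Let $\rho>\gamma_o$. We have $\mathrm{tr}\,\mathbf\Lambda^o=1$ and $t_{\mathbf\Lambda^o}=\|\mathbf h_2\|_1^2$, so $\nu^o=\nu_{\mathbf\Lambda^o}$. By (5) and (6), $g(\mathbf\Lambda^o,\nu^o)=\nu^o\sigma_d^2$.

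Since $f(\mathbf v_{\mathbf\Lambda^o})>0$, some positive multiple $\mathbf w^o$ of $\mathbf v_{\mathbf\Lambda^o}$ satisfies $f(\mathbf w^o)=\sigma_d^2$. All its blocks have the same norm, because $|h_{2i}|/\lambda_i^o$ does not depend on $i$. Each antenna power therefore equals the weighted average
$$p_{\mathbf\Lambda^o}(\mathbf w^o)=\nu^of(\mathbf w^o)=\nu^o\sigma_d^2.$$
Thus $\mathbf w^o$ is feasible with $P_r=g(\mathbf\Lambda^o,\nu^o)$. On the other hand, $g(\mathbf\Lambda,\nu)\le L\le P_r$ for all multipliers and every feasible $(P_r,\mathbf w)$. Both points are therefore optimal. ∎

### B. Duality with SIMO Beamforming

Consider a SIMO link with channel $\mathbf h$ and noise covariance $\tilde{\mathbf\Sigma}$. Its transmit power $\tilde P$ and receive beamformer $\tilde{\mathbf w}$ are chosen by solving
$$\min_{\tilde P\ge0,\ \tilde{\mathbf w}\ne\mathbf 0}\tilde P\quad\text{subject to}\quad\frac{\tilde P|\tilde{\mathbf w}^H\mathbf h|^2}{\tilde{\mathbf w}^H\tilde{\mathbf\Sigma}\tilde{\mathbf w}}\ge\gamma_o. \tag{9}$$
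Let $\mathcal D$ be the set of diagonal $\mathbf\Lambda\succ0$ with $\mathrm{tr}\,\mathbf\Lambda\le1$, and put
$$\mathbf h\triangleq\mathbf h_2\otimes\mathbf h_1,\qquad\mathbf\Sigma\triangleq\mathbf\Lambda\otimes\mathbf R+\nu\,(\mathbf h_2\mathbf h_2^H\otimes\sigma_r^2\mathbf I). \tag{10}$$
The following is [1, Theorem 1], with the meaning of equivalence spelled out.

*Theorem 1:* Under the assumptions of Section II-A, the Lagrange dual (4) is equivalent to
$$\max_{\mathbf\Lambda\in\mathcal D}\ \min_{\nu\ge0,\ \tilde{\mathbf w}\ne\mathbf 0}\ \nu\sigma_d^2\quad\text{subject to}\quad\frac{\nu P_o|\tilde{\mathbf w}^H\mathbf h|^2}{\tilde{\mathbf w}^H\mathbf\Sigma\tilde{\mathbf w}}\ge\gamma_o. \tag{11}$$
More precisely:

1. If $\rho>\gamma_o$, then for each fixed $\mathbf\Lambda\in\mathcal D$ the unique optimal $\nu$ in both problems is $\nu_{\mathbf\Lambda}$. The two problems have the same optimal pairs $(\mathbf\Lambda,\nu)$, and their common value is the minimum relay power $P_r^o$.
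2. If $\rho\le\gamma_o$, both problems have value $+\infty$, as does (3).
3. The inner problem of (11) is the SIMO problem (9) with $\tilde P=\nu\sigma_d^2$, channel $\mathbf h_2\otimes\mathbf h_1$, and $\tilde{\mathbf\Sigma}=(\sigma_d^2/P_o)\mathbf\Sigma$. If $\rho>\gamma_o$, its value is the same whether $\tilde{\mathbf\Sigma}$ varies with $\nu$ or is held fixed at $\nu=\nu_{\mathbf\Lambda}$.

*Proof:* Multiplying out the blocks in (10) gives $\mathbf h^H\mathbf w=\mathbf h_1^H\mathbf u$ and $\mathbf w^H\mathbf\Sigma\mathbf w=p_{\mathbf\Lambda}(\mathbf w)+\nu\sigma_r^2\|\mathbf u\|^2$. The latter is positive for $\mathbf\Lambda\in\mathcal D$ and $\mathbf w\ne\mathbf 0$. Clearing the denominator therefore turns the constraint in (11) into
$$\nu f(\tilde{\mathbf w})\ge p_{\mathbf\Lambda}(\tilde{\mathbf w}), \tag{12}$$
with equality exactly when the SNR equals $\gamma_o$.

*Part 1.* Fix $\mathbf\Lambda\in\mathcal D$ and $\nu\ge0$. Applying (6) to (5) and to (12) gives
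$$\begin{aligned}g(\mathbf\Lambda,\nu)=\nu\sigma_d^2\ &\iff\ \nu\le\nu_{\mathbf\Lambda},\\ \text{(12) holds for some }\tilde{\mathbf w}\ne\mathbf 0\ &\iff\ \nu\ge\nu_{\mathbf\Lambda}.\end{aligned}$$
The largest $\nu$ admitted by (4) and the smallest admitted by (11) are thus both equal to $\nu_{\mathbf\Lambda}>0$.

It remains to exclude $\mathbf\Lambda\notin\mathcal D$ from (4). If $\mathrm{tr}\,\mathbf\Lambda>1$, then $g=-\infty$. If some $\lambda_j=0$, take $\mathbf w_j=\mathbf h_1$ and all other blocks zero. Then
$$p_{\mathbf\Lambda}(\mathbf w)=0,\qquad f(\mathbf w)=(\rho/\gamma_o-1)\,\sigma_r^2|h_{2j}|^2\|\mathbf h_1\|^2>0.$$
By (5), $g$ can be finite only at $\nu=0$, where it is at most zero. Neither case is optimal. So (4) and (11) have the same value and the same optimal pairs, and Proposition 1 identifies the value as $P_r^o$.

*Part 2.* By (8), $f\le0$ everywhere. For every $\mathbf\Lambda\in\mathcal D$, the inequality (12) then has no nonzero solution, while (5) gives $g=\nu\sigma_d^2$ for arbitrarily large $\nu$.

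*Part 3.* The stated substitution turns the objective and constraint of (9) into those of (11). Now hold $\tilde{\mathbf\Sigma}$ fixed at $\nu=\nu_{\mathbf\Lambda}$. By (6) and (12), the best SNR at power $\tilde P=\nu_{\mathbf\Lambda}\sigma_d^2$ is exactly $\gamma_o$. With the noise fixed, the SNR is proportional to $\tilde P$, so this is the least power that meets the target. ∎

### C. The Closed-Form Solution

The duality proof is now complete. The same calculation evaluates the semi-closed form expressions [1, (33) and (34)].

*Corollary 1:* Let $\rho>\gamma_o$. Then (7) is the only optimal pair $(\mathbf\Lambda,\nu)$ of (4) and of (11). With $e_i\triangleq h_{2i}/|h_{2i}|$, an optimal relay matrix is
$$\mathbf W^o=\frac{\sigma_d}{\sigma_r}\sqrt{\frac{\gamma_o}{\rho-\gamma_o}}\ \frac{\mathbf e^*\mathbf h_1^H}{\|\mathbf h_2\|_1\|\mathbf h_1\|}. \tag{13}$$
Let $\mathbf\Sigma^o$ be the value of $\mathbf\Sigma$ at (7). The stacked vector $\mathbf w^o$ of (13) is a positive multiple of $(\mathbf\Sigma^o)^{-1}\mathbf h$ and is an optimal receive beamformer in (11). Moreover,
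$$P_r^o=\frac{\sigma_d^2\gamma_o}{P_o\mathbf h^H(\mathbf\Sigma^o)^{-1}\mathbf h}. \tag{14}$$

*Proof:* See Appendix B. ∎

The matrix (13) is the combination of maximal-ratio reception and equal-gain transmission found in [5].

*Remark:* We took $P_r\ge0$ in (4), which yields the condition $\mathrm{tr}\,\mathbf\Lambda\le1$ of [1]. If $P_r$ ranges over all real numbers, this condition in (5) becomes $\mathrm{tr}\,\mathbf\Lambda=1$. The optimal value and optimal pair are unaffected, since $\mathrm{tr}\,\mathbf\Lambda^o=1$.

## IV. Conclusion

We have proved the relay–SIMO duality of [1], together with the absence of a duality gap, under the original assumptions. For feasible targets, the Lagrange dual and the SIMO problem approach the same threshold $\nu_{\mathbf\Lambda}$ from opposite sides. The relay attains the resulting power because the weights $\lambda_i\propto|h_{2i}|$ make the extremal beamformer load all antennas equally.

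## Appendix A: Proof of Lemma 1

*First hop.* Let $S=P_o|\mathbf h_1^H\mathbf u|^2$ and $Z=\sigma_r^2\|\mathbf u\|^2$, so that $\|\mathbf u\|_{\mathbf R}^2=S+Z$ and $f(\mathbf w)=S/\gamma_o-Z$. The Cauchy–Schwarz inequality gives $S\le\rho Z$, or equivalently $S\le\frac{\rho}{\rho+1}\|\mathbf u\|_{\mathbf R}^2$. Hence
$$f(\mathbf w)=\frac{\gamma_o+1}{\gamma_o}S-\|\mathbf u\|_{\mathbf R}^2\le\left(\frac{(\gamma_o+1)\rho}{\gamma_o(\rho+1)}-1\right)\|\mathbf u\|_{\mathbf R}^2=\kappa\|\mathbf u\|_{\mathbf R}^2, \tag{15}$$
with equality when $\mathbf u$ is a multiple of $\mathbf h_1$.

*Second hop.* The triangle and Cauchy–Schwarz inequalities give
$$\|\mathbf u\|_{\mathbf R}^2\le\left(\sum_{i=1}^N\frac{|h_{2i}|}{\sqrt{\lambda_i}}\cdot\sqrt{\lambda_i}\,\|\mathbf w_i\|_{\mathbf R}\right)^2\le t_{\mathbf\Lambda}\,p_{\mathbf\Lambda}(\mathbf w). \tag{16}$$
Since $\kappa>0$, the two bounds combine to give $f(\mathbf w)\le\kappa t_{\mathbf\Lambda}p_{\mathbf\Lambda}(\mathbf w)$.

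*Equality.* For $\mathbf w=\mathbf v_{\mathbf\Lambda}$, we have $\mathbf u=t_{\mathbf\Lambda}\mathbf h_1$ and $p_{\mathbf\Lambda}(\mathbf w)=t_{\mathbf\Lambda}\|\mathbf h_1\|_{\mathbf R}^2>0$. Both (15) and (16) are then equalities. Scaling $\mathbf w$ leaves the ratio in (6) unchanged. ∎

## Appendix B: Proof of Corollary 1

By Theorem 1 and its proof, the optimal pairs are the pairs $(\mathbf\Lambda,\nu_{\mathbf\Lambda})$ for which $\mathbf\Lambda$ minimizes $t_{\mathbf\Lambda}$ over $\mathcal D$. The Cauchy–Schwarz inequality gives
$$t_{\mathbf\Lambda}\ge t_{\mathbf\Lambda}\,\mathrm{tr}\,\mathbf\Lambda\ge\|\mathbf h_2\|_1^2.$$
Equality throughout requires $\mathrm{tr}\,\mathbf\Lambda=1$ and $\lambda_i\propto|h_{2i}|$. This proves uniqueness.

The vector $\mathbf w^o$ in the proof of Proposition 1 has blocks $c\,e_i\mathbf h_1$ for some $c>0$. Its normalization is
$$\sigma_d^2=f(\mathbf w^o)=c^2\,(\rho/\gamma_o-1)\,\sigma_r^2\|\mathbf h_2\|_1^2\|\mathbf h_1\|^2,$$
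which gives (13). This vector satisfies (12) with equality at $(\mathbf\Lambda^o,\nu^o)$, so it is also an optimal receive beamformer.

Finally, $\mathbf v_{\mathbf\Lambda}=(\mathbf\Lambda^{-1}\mathbf h_2)\otimes\mathbf h_1$ and $\mathbf R\mathbf h_1=\sigma_r^2(\rho+1)\mathbf h_1$. Therefore
$$\mathbf\Sigma\mathbf v_{\mathbf\Lambda}=\sigma_r^2(\rho+1+\nu t_{\mathbf\Lambda})\,\mathbf h,$$
so $\mathbf\Sigma^{-1}\mathbf h$ is a positive multiple of $\mathbf v_{\mathbf\Lambda}$. Using $\mathbf h^H\mathbf v_{\mathbf\Lambda}=t_{\mathbf\Lambda}\|\mathbf h_1\|^2$, we obtain
$$\nu P_o\mathbf h^H\mathbf\Sigma^{-1}\mathbf h=\frac{\rho\,\nu t_{\mathbf\Lambda}}{\rho+1+\nu t_{\mathbf\Lambda}}.$$
At (7), $\nu t_{\mathbf\Lambda}=\gamma_o(\rho+1)/(\rho-\gamma_o)$, and the right-hand side equals $\gamma_o$. Since $P_r^o=\nu^o\sigma_d^2$, (14) follows. ∎
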